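# Sample sizes below the uniform convergence threshold for nonmonotone two-stage stochastic variational inequalities with independent or Gaussian data

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper asks how many observations are needed to find a point with residual at most $\epsilon$ for a two-stage stochastic linear variational inequality with $\mathbb P$-matrix recourse. No monotonicity, Minty or growth condition is imposed. Suppose first that the random vector has independent components with arbitrary unknown distributions on $[0,1]$, and that at each decision the Lipschitz constants of the operator in these components sum to at most $\Lambda$. Then $O(\Lambda^2/\epsilon^2)$ observations suffice, with an absolute constant, and this is optimal. Suppose next that the random vector is Gaussian with unknown mean and known covariance, and that the operator has variance at most $\sigma^2$ and a Lipschitz expectation. Then $O(\sigma^2\epsilon^{-2}\log^2H+\sigma\epsilon^{-1}H)$ observations suffice, where $H$ bounds the metric entropy of the first stage feasible set. The second term is absent if the operator is affine in the random vector. Neither bound involves the dimension of the random vector, and sample average approximation attains neither. The estimators are randomized and are not claimed to be computationally efficient.

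**Keywords** two-stage stochastic variational inequality · nonmonotone operator · stable selection · sample complexity · exponential convergence

## 1 Introduction

Let $X\subseteq\mathbb R^n$ be nonempty, compact and convex, for example a box, and let $\xi$ be a random vector in $\mathbb R^s$ with distribution $P$. We study the problem

$$\begin{cases}0\in Ax+\mathbb E_P[B(\xi)y(\xi)]+q_1+\mathcal N_X(x),\\ 0\le y(\xi)\perp M(\xi)y(\xi)+N(\xi)x+q_2(\xi)\ge0\quad\text{for }P\text{-a.e. }\xi,\end{cases}\tag{1}$$

where $\mathcal N_X$ is the normal cone and every $M(\xi)\in\mathbb R^{m\times m}$ is a $\mathbb P$-matrix. The second stage then has a unique solution $y^*(x,\xi)$, which is Lipschitz continuous in $x$ [6]. Put

$$F(x,\xi)=Ax+B(\xi)y^*(x,\xi)+q_1,\qquad \Phi_P(x)=\mathbb E_P[F(x,\xi)].$$

We measure the quality of $x\in X$ by the residual

$$r_P(x)=\operatorname{dist}\big(-\Phi_P(x),\mathcal N_X(x)\big).\tag{2}$$

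The function $F$ is known, while $P$ is seen only through $K$ independent observations.

Two-stage and multistage stochastic variational inequalities were introduced in [3,21], and their discrete approximations were studied in [4,5]. Jiang, Chen and Chen [16] treated (1) on a box without monotonicity. They worked with $f_P(x)=\|x-\Pi_X(x-\Phi_P(x))\|^2$, which is at most $r_P(x)^2$ because the projection $\Pi_X$ is nonexpansive. From a bound on $\sup_x|f_P(x)-f_Q(x)|$ they derived stability of solution sets and exponential convergence of the sample average approximation (SAA).

Such arguments approximate $\Phi_P$ on all of $X$, as in [23]. For sub-Gaussian noise of size $\sigma$ they require $K$ of order $\sigma^2H/\epsilon^2$, where the metric entropy $H$ of $X$ is about $n\log(1/\epsilon)$. Checking one given point takes only $\sigma^2/\epsilon^2$ observations. To our knowledge, the published guarantees that avoid the factor $H$ assume monotonicity [17,25], pseudomonotonicity [14], a Minty-type condition [1] or a potential [24]. For global optimization, independence of the components does not close the gap, since the worst-case sample size is then linear in $s$ [12].

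We show that for two classes of distributions the factor $H$ can be removed from the term of order $\epsilon^{-2}$, or reduced to $\log^2H$, with no monotonicity of any kind. Our contributions are as follows.

First, for independent components in $[0,1]$ and total sensitivity at most $\Lambda$ (Assumption 1), Theorem 1 gives an estimator with

$$\mathbb P\{r_P(\hat x)\ge\epsilon\}\le3\exp\big(-K\epsilon^2/(160\Lambda)^2\big).$$

The bound does not involve $n$, $m$, $s$ or a modulus of continuity in $x$. Up to constants, it is the best possible bound for estimating a single mean. A union bound over the components would cost a factor $\log s$ in the sample size, and SAA is not even uniformly consistent on this class.

Second, for Gaussian data with unknown mean (Assumption 2), Theorem 2 replaces $\sigma^2H/\epsilon^2$ by $\sigma^2\epsilon^{-2}\log^2H+\sigma\epsilon^{-1}H$. If $F$ is affine in $\xi$, only the first term remains. This is an exponential improvement in the dependence on $n$, because SAA can need order $n/\epsilon^2$ observations in that case.

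Both estimators solve a variational inequality built from estimated parameters. The difficulty is that its solution may be most sensitive to exactly those parameters that were estimated badly. We use a random walk on the parameter space which, from each point, moves in the directions to which the solution at that point is sensitive. An invariant measure of this walk, reweighted by the data, gives an estimate that is accurate in the directions that matter at the estimate itself.

Several ingredients come from elsewhere. Exponential reweighting as a source of stability is due to McSherry and Talwar [19], and the passage from stability to generalization follows [2,7]. Statistical questions chosen by a party without side information are studied in [9,20]. Our walks resemble Schöning's walk for satisfiability [22], and invariant measures appear in the existence proof for correlated equilibria in [13]. The dyadic scales in subsection 2.3 were suggested by [8]. What appears to be new is the use of an invariant measure of a solution-directed walk as the reference measure.

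We write $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_F$ for the Euclidean, $\ell_1$ and Frobenius norms, and $\Delta(J)$ for the probability vectors on a finite set $J$. An estimator is a possibly randomized function of the observations with values in $X$. It may depend on $F$, $X$, the target accuracy and confidence, and the constants in the assumptions, but not on $P$. The proofs use only the stated properties of $F$, so they apply to other stochastic variational inequalities as well.

Section 2 constructs the selections. Section 3 derives the rates for (1). Section 4 gives lower bounds, and section 5 lists what remains open.

## 2 Quantitative stability of randomized selections

### 2.1 Prerequisites

For every continuous $\Psi:X\to\mathbb R^n$, the inclusion $0\in\Psi(x)+\mathcal N_X(x)$ has a solution [10, Corollary 2.2.5]. By (2), every such solution satisfies

$$r_P(x)\le\|\Phi_P(x)-\Psi(x)\|.\tag{3}$$

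We also use McDiarmid's inequality [18] in the following form. If $f$ is a function of $k$ independent variables, and changing one of them changes $f$ by at most $c$, then

$$\mathbb E e^{f}\le\exp(\mathbb Ef+kc^2/8).\tag{4}$$

A Markov chain on a compact metric space has an invariant probability measure if its transition law depends weakly continuously on the state. This is the Krylov–Bogolyubov theorem. Invariance enters only through the next identity.

**Lemma 1** *Let $\nu$ be invariant for such a chain, and let $V$ be a continuous function on its state space. Draw $\omega$ from the probability measure proportional to $e^{V}\nu$, and let $\omega'$ be the result of one step from $\omega$. Then*

$$\mathbb E\exp\big(V(\omega')-V(\omega)\big)=1.$$

*Proof* If $\mathsf T$ is the transition operator, the left-hand side equals $\int\mathsf Te^V\,d\nu\big/\int e^V\,d\nu$. □

### 2.2 Selection on a lattice

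Let $J$ be a finite set, $R$ a positive integer and $\Omega=\{0,\dots,R\}^J$. Fix $\alpha\ge1$ and an arbitrary map $\gamma:\Omega\to\Delta(J)$. The weight $\gamma_j(w)$ describes how much coordinate $j$ matters when the estimate is $w$.

Define a chain on $\Omega$ as follows. From $w$, choose $j$ with probability $\gamma_j(w)$, and independently choose $h\in\mathbb Z$ with probability $\tanh(\alpha/4)e^{-\alpha|h|/2}$. Add $h$ to $w_j$ if the result lies in $\Omega$, and otherwise stay at $w$. Let $\nu$ be an invariant distribution. For $z\in[0,R]^J$ put

$$\pi_z(w)=\frac{\nu(w)e^{-\alpha\|w-z\|_1}}{\sum_{w'}\nu(w')e^{-\alpha\|w'-z\|_1}}.\tag{5}$$

**Proposition 1** *For all $z,z'\in[0,R]^J$, the following assertions hold.*

*(i) $\pi_z(w)\le e^{2\alpha\|z-z'\|_1}\pi_{z'}(w)$ for every $w\in\Omega$.*

*(ii) $\sum_w\pi_z(w)\sum_j\gamma_j(w)e^{\alpha|w_j-z_j|/2}\le5e^{3\alpha/4}$.*

*Proof* Replacing $z$ by $z'$ changes the numerator and the denominator of (5) by a factor of at most $e^{\alpha\|z-z'\|_1}$ each. This proves (i).

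For (ii), apply Lemma 1 with $V(w)=-\alpha\|w-z\|_1$. For each $w$ and $j$, keep only the jump that takes $w_j$ to an integer nearest to $z_j$. This jump has $|h|\le|w_j-z_j|+\frac12$, and it changes $V$ by at least $\alpha(|w_j-z_j|-\frac12)$. Hence

$$1\ge\tanh(\alpha/4)\,e^{-3\alpha/4}\sum_w\pi_z(w)\sum_j\gamma_j(w)e^{\alpha|w_j-z_j|/2}.$$

Since $\tanh(1/4)>1/5$, assertion (ii) follows. □

We now let $z$ be random. Suppose that $J$ is partitioned into blocks and that each $\gamma(w)$ is constant on every block. For a block $b$ with $m_b$ elements, take $K_b$ independent observations from a distribution on $b$. Let $Z_b$ be $\sqrt{m_bK_b}$ times their vector of relative frequencies. Assume that different blocks are independent and that $R\ge\max_b\sqrt{m_bK_b}$.

**Proposition 2** *Let $\mu=\mathbb EZ$, draw $W$ from $\pi_Z$, and put $\mathcal E=\sum_j\gamma_j(W)|W_j-\mu_j|$. Then*

$$\mathbb E e^{\alpha\mathcal E/4}\le3e^{2\alpha^2}.$$

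*Proof* Put $U_b=\|Z_b-\mu_b\|_1$. We have $\mathcal E\le\mathcal E_1+\mathcal E_2$, where

$$\mathcal E_1=\sum_j\gamma_j(W)|W_j-Z_j|,\qquad\mathcal E_2=\sum_b\Big(\sum_{j\in b}\gamma_j(W)\Big)\frac{U_b}{m_b}.$$

Proposition 1(ii) and convexity give $\mathbb Ee^{\alpha\mathcal E_1/2}\le5e^{3\alpha/4}$.

Fix $w$ with $\nu(w)>0$, a block $b$, and the observations in all other blocks. Write $\mathbb E_b$ for expectation over block $b$. The Cauchy–Schwarz inequality gives $\mathbb E_bU_b\le m_b$. Changing one observation moves $Z_b$ by at most $2\sqrt{m_b/K_b}$ in $\ell_1$. By Proposition 1(i), it therefore changes $\alpha U_b+\log\pi_Z(w)$ by at most $6\alpha\sqrt{m_b/K_b}$. From (4) and Jensen's inequality,

$$\mathbb E_b\big[e^{\alpha U_b}\pi_Z(w)\big]\le e^{\alpha m_b+9\alpha^2m_b/2}\,e^{\mathbb E_b\log\pi_Z(w)}\le e^{11\alpha^2m_b/2}\,\mathbb E_b\pi_Z(w).$$

Integration over the other blocks yields $\mathbb E[e^{\alpha U_b}\mid W=w]\le e^{11\alpha^2m_b/2}$. By concavity of the power $1/(2m_b)$,

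$$\mathbb E\big[e^{\alpha U_b/(2m_b)}\mid W\big]\le e^{11\alpha^2/4}.$$

Given $W$, the quantity $\mathcal E_2$ is a fixed convex combination of the numbers $U_b/m_b$. Thus $\mathbb Ee^{\alpha\mathcal E_2/2}\le e^{11\alpha^2/4}$. Finally, the Cauchy–Schwarz inequality gives

$$\mathbb Ee^{\alpha\mathcal E/4}\le\sqrt5\,e^{3\alpha/8+11\alpha^2/8}\le3e^{2\alpha^2}.\qquad\square$$

### 2.3 Selection under Gaussian noise

The directions that matter need not be coordinate directions, and their errors may be strongly correlated. We handle this case by running the walk on several scales at once.

**Proposition 3** *Let $G_i\in\mathbb R^{n\times s}$, $i\in I$, be finitely many matrices with $\|G_i\|_F\le1$. Let $\mathcal C\subseteq\mathbb R^s$ be a compact convex set, symmetric about zero, such that $\|G_iv\|\le1$ for all $v\in\mathcal C$ and $i\in I$. Let $\gamma:\mathbb R^s\to\Delta(I)$ be continuous and let $T\ge1$ be an integer.*

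*There is a randomized function $W$ of $(Z_0,\dots,Z_T)$ with the following property. If $\mu\in2^T\mathcal C$ and the $Z_t$ are independent with distribution $N(\mu,I_s)$, then*

$$\mathbb E\sum_i\gamma_i(W)\|G_i(W-\mu)\|^2\le41(T+1).$$

*Proof* Put $a_t=2^{T-t}$. A state is a tuple $v=(v_0,\dots,v_T)$ with $v_t\in a_t\mathcal C$. With the convention $z_{-1}=0$, define

$$w(v)=9\sum_{t=0}^Tv_t,\qquad V(v,z)=\sum_{t=0}^T\Big(\langle v_t,z_t-z_{t-1}\rangle-\frac92\|v_t\|^2\Big).$$

One step of the chain chooses $i$ with probability $\gamma_i(w(v))$ and an independent uniform vector $\varepsilon\in\{-1,1\}^n$. It then moves to

$$v_t'=\Pi_{a_t\mathcal C}(v_t+h),\qquad h=\eta G_i^\top\varepsilon,\qquad\eta^2=\frac1{9n(T+1)}.$$

The transition law is weakly continuous, so there is an invariant measure $\nu$. Given $Z=(Z_0,\dots,Z_T)$, draw $v$ with density

$$p(v\mid Z)=e^{V(v,Z)}\Big/\int e^{V(\cdot,Z)}\,d\nu$$

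with respect to $\nu$, and set $W=w(v)$. By Lemma 1,

$$\mathbb E\exp\big(V(v',Z)-V(v,Z)\big)=1.\tag{6}$$

We first bound the bias that the selection of $v$ creates in the data. Put $v_{T+1}=0$. Then $\nabla_{z_t}V=v_t-v_{t+1}\in\frac32a_t\mathcal C$. The gradient of the logarithm of the normalizing integral is an average of such vectors. Hence $\nabla_{z_t}\log p(v\mid z)\in3a_t\mathcal C$ for all $v$ and $z$. Gaussian integration by parts gives

$$b_t:=\mathbb E[Z_t\mid v]-\mu=\frac{\mathbb E_Z[\nabla_{z_t}p(v\mid Z)]}{\mathbb E_Z[p(v\mid Z)]}\in3a_t\mathcal C.$$

Write $\bar z_t=\mu+b_t$ and $\bar z_{-1}=0$. Since $a_{t-1}=2a_t$ and $\mu\in a_0\mathcal C$, we obtain

$$\bar z_t-\bar z_{t-1}\in9a_t\mathcal C,\qquad t=0,\dots,T.\tag{7}$$

The exponent in (6) is affine in $Z$, and $(i,\varepsilon)$ is independent of $Z$ given $v$. Jensen's inequality, conditional on $(v,i,\varepsilon)$, therefore gives

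$$\mathbb E\exp\big(V(v',\bar z)-V(v,\bar z)\big)\le1.\tag{8}$$

Next we show that the projections do not decrease $V(\cdot,\bar z)$. Let $\tilde v_t=v_t+h$ and $u_t=\tilde v_t-v_t'$. The vector $u_t$ is normal to $a_t\mathcal C$ at $v_t'$. By (7),

$$V(v',\bar z)-V(\tilde v,\bar z)\ge9\sum_t\Big\langle u_t,\;v_t'-\frac{\bar z_t-\bar z_{t-1}}9\Big\rangle\ge0.$$

For the step before projection, the sum telescopes:

$$V(\tilde v,\bar z)-V(v,\bar z)=\langle h,\bar z_T-W\rangle-\frac92(T+1)\|h\|^2=\eta U-\eta^2Y,$$

where $U=\langle\varepsilon,G_i(\bar z_T-W)\rangle$ and $Y=\frac92(T+1)\|G_i^\top\varepsilon\|^2$.

We have $\eta^2Y\le\frac12$ and $\mathbb EY\le\frac92(T+1)$. By (8) and the symmetry of $\varepsilon$,

$$1\ge\mathbb E\big[\cosh(\eta U)e^{-\eta^2Y}\big]\ge1-\eta^2\mathbb EY+\frac{\eta^2}4\mathbb EU^2.$$

Consequently,

$$\mathbb E\|G_i(\bar z_T-W)\|^2=\mathbb EU^2\le18(T+1).$$

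Finally, $\|G_ib_T\|\le3$ because $b_T\in3\mathcal C$. The assertion follows from the triangle inequality in $L^2$ and $(\sqrt{18(T+1)}+3)^2\le41(T+1)$. □

## 3 Exponential rate of convergence

### 3.1 Independent components

**Assumption 1** *The components of $\xi$ are independent and take values in $[0,1]$. There are functions $c_j:X\to\mathbb R_+$ and a constant $\Lambda>0$ such that*

$$\|F(x,\xi)-F(x,\xi')\|\le\sum_{j=1}^sc_j(x)|\xi_j-\xi_j'|,\qquad\sum_{j=1}^sc_j(x)\le\Lambda$$

*for all $x\in X$ and $\xi,\xi'\in[0,1]^s$.*

*Remark 1* Different decisions may depend on entirely different components, so $\Lambda$ can be much smaller than $\sum_j\sup_xc_j(x)$. For example, let $B$ and $M$ be fixed, and let the entries of $N$ and $q_2$ be the components of $\xi$ plus known constants. Let $L_M$ be the Lipschitz constant of the complementarity solution in its right-hand side. Then one can take

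$$\Lambda=mL_M\|B\|\big(1+\max_{x\in X}\|x\|_1\big).$$

If $X$ is a simplex, this does not depend on $n$ or on $A$.

**Theorem 1** *Fix $F$, $X$ and $K\ge1$. For every $\epsilon>0$ there is an estimator $\hat x$ such that*

$$\mathbb P\{r_P(\hat x)\ge\epsilon\}\le3\exp\Big(-\frac{K\epsilon^2}{(160\Lambda)^2}\Big)\tag{9}$$

*for every $P$ satisfying Assumption 1. There is also an estimator with $\mathbb E\,r_P(\hat x)\le170\Lambda/\sqrt K$ for all such $P$.*

*Proof* Enlarge the $c_j$ so that they sum to $\Lambda$. For every distribution $Q$ on $[0,1]^s$, the map $\Phi_Q$ is continuous by dominated convergence. Let $\zeta_1$ denote the Kantorovich distance. If $Q$ is a product distribution, the product of optimal couplings of the marginals gives

$$\|\Phi_P(x)-\Phi_Q(x)\|\le\sum_jc_j(x)\zeta_1(P_j,Q_j).\tag{10}$$

In particular, a solution for any such $Q$ has residual at most $\Lambda$. This settles the case $K<7$, so assume $K\ge7$. Put

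$$\ell=\lceil\tfrac12\log_2K\rceil,\qquad K_l=\lfloor2^{-l/2}K/3\rfloor,\qquad\lambda_l=\sqrt{2^lK_l},\qquad l=1,\dots,\ell.$$

Then $K_l\ge1$, so $K_l\ge2^{-l/2}K/6$. Moreover, $\sum_lK_l\le K$ and

$$\kappa:=\sum_l\lambda_l^{-1}\le\sqrt{6/K}\sum_{l\ge1}2^{-l/4}\le13/\sqrt K.$$

For a distribution $Q'$ on $[0,1]$, let $p_l(Q')\in\mathbb R^{2^l}$ list the masses of the dyadic intervals of length $2^{-l}$. For $u=(u_1,\dots,u_\ell)$ define $\|u\|_\circ=\sum_l2^{-l}\|u_l\|_1$. We use the standard dyadic estimate (compare [11])

$$\zeta_1(P_j,Q')\le2^{-\ell}+\tfrac12\|p(P_j)-p(Q')\|_\circ.\tag{11}$$

To verify it, take a 1-Lipschitz function $f$, and let $f_l$ equal, on each interval of level $l$, the value of $f$ at its midpoint. Then $f_0$ is constant, $|f_l-f_{l-1}|\le2^{-l-1}$ and $|f-f_\ell|\le2^{-\ell-1}$. Summing over $l$ gives (11).

Assign disjoint groups of $K_l$ observations to the levels. Let $Z_{jl}$ be $\lambda_l$ times the vector of level $l$ relative frequencies of component $j$ in group $l$. The blocks $(j,l)$ are independent and have means $\mu_{jl}=\lambda_lp_l(P_j)$. This is the setting of Proposition 2, with $R=\lceil\max_l\lambda_l\rceil$.

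For $w\in\Omega$, put $\bar w_j=(w_{jl}/\lambda_l)_l$ and choose $Q_j(w)$ to minimize $\|p(Q')-\bar w_j\|_\circ$ over $Q'$. The minimum is attained because only the masses of level $\ell$ matter. Since $P_j$ is a candidate, (11) gives

$$\zeta_1(P_j,Q_j(w))\le K^{-1/2}+\|\bar w_j-p(P_j)\|_\circ.\tag{12}$$

Let $x(w)$ be any first stage solution of (1) under the product of the $Q_j(w)$. Define

$$\gamma_{jli}(w)=\frac{c_j(x(w))}\Lambda\cdot\frac{2^{-l}}{\kappa\lambda_l},\qquad i=1,\dots,2^l.$$

These weights sum to one, are constant on blocks, and do not depend on $P$ or on the observations. Draw $W$ from (5) with $z=Z$, and return $\hat x=x(W)$. By (3), (10) and (12),

$$r_P(\hat x)\le\Lambda(K^{-1/2}+\kappa\mathcal E)\le\frac{\Lambda(1+13\mathcal E)}{\sqrt K}.$$

Take $\alpha=\epsilon\sqrt K/(160\Lambda)$. If $\alpha<1$, the right-hand side of (9) exceeds one. Otherwise, Proposition 2 and Markov's inequality give $\mathbb P\{\mathcal E>12\alpha\}\le3e^{-\alpha^2}$. Outside this event, $r_P(\hat x)\le157\alpha\Lambda/\sqrt K<\epsilon$. This proves (9).

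For the last assertion take $\alpha=1$. Proposition 2 and Jensen's inequality then give $\mathbb E\mathcal E\le4(2+\log3)<13$. □

Let $S(P)$ be the first stage solution set. As in [16], define the growth function $\psi_P(\tau)=\min\{f_P(x):x\in X,\ \operatorname{dist}(x,S(P))\ge\tau\}$. Since $f_P\le r_P^2$, we obtain the following counterpart of [16, Theorem 4].

**Corollary 1** *Let Assumption 1 hold and let $\psi_P(\tau)\ge\epsilon^2$. Then the estimator in (9) satisfies*

$$\mathbb P\{\operatorname{dist}(\hat x,S(P))\ge\tau\}\le3\exp\big(-K\epsilon^2/(160\Lambda)^2\big).$$

### 3.2 Gaussian data

When a decision depends weakly on many components, $\Lambda$ can be much larger than the standard deviation of the operator. For Gaussian data we can work with the standard deviation itself.

**Assumption 2** *The distribution is $P=N(\theta,I_s)$ with $\theta$ unknown. For each $x$, the function $F(x,\cdot)$ is Borel measurable with polynomial growth. For known $L,\sigma>0$, the map $\Phi_P$ is $L$-Lipschitz on $X$ and*

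$$\mathbb E_P\|F(x,\xi)-\Phi_P(x)\|^2\le\sigma^2\quad\text{for all }x\in X.$$

Any known nonsingular covariance reduces to $I_s$ by a linear change of variables. Such constants exist if $M$ is fixed, the maps $B,N,q_2$ are affine, and $\theta$ lies in a known bounded set. The function $F$ is affine in $\xi$ if, in addition, only $B$ is random.

Let $D$ be the diameter of $X$, and put

$$H=5+n\log(1+32LD/\epsilon).$$

**Theorem 2** *There is an absolute constant $C$ with the following property. Fix $F$ and $X$, and let $0<\epsilon\le\sigma$ and $0<\beta<1$. If*

$$K\ge C\Big(\frac{\sigma^2\log^2H}{\epsilon^2}+\frac{\sigma H}\epsilon\Big)\log\frac2\beta,\tag{13}$$

*then there is an estimator with $\mathbb P\{r_P(\hat x)>\epsilon\}\le\beta$ for every $P$ satisfying Assumption 2. If $F$ is affine in $\xi$, the term $\sigma H/\epsilon$ can be omitted.*

*Proof* We first obtain residual $\epsilon/2$ with probability $9/10$. For a sufficiently large absolute constant $C_1$, put

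$$T=1+\lceil\tfrac12\log_2H\rceil,\qquad k'=\lceil C_1T\sigma^2/\epsilon^2\rceil,\qquad k=\max\{k',\lceil C_1H\sigma/\epsilon\rceil\}.$$

In the affine case put $k=k'$ instead. We use one pilot batch of size $k$ and $T+1$ further batches of size $k'$.

Let $\delta=\epsilon/(8L)$, and let $\{x_i\}_{i\in I}$ be a maximal $\delta/2$-separated subset of $X$. Then $|I|\le(1+4D/\delta)^n=e^{H-5}$. Normalizing the functions $(\delta-\|x-x_i\|)_+$ gives a continuous partition of unity $\{\chi_i\}$ on $X$.

*Step 1: linearization.* Write the pilot mean as $\bar\xi=\theta+\rho g$, where $\rho=k^{-1/2}$ and $g$ is standard Gaussian. With $g'$ another standard Gaussian vector, define

$$\phi_i(z)=\mathbb E F\big(x_i,z+\sqrt{1-\rho^2}\,g'\big),$$

$$\mathcal L_i(\vartheta)=\phi_i(\bar\xi)+\rho^2\Delta\phi_i(\bar\xi)+\nabla\phi_i(\bar\xi)(\vartheta-\bar\xi).$$

Here $\nabla$ is the Jacobian and $\Delta$ is the componentwise Laplacian. The affine maps $\mathcal L_i$ are determined by the pilot batch.

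Expand $F(x_i,\theta+\cdot)=\sum_{d\ge0}f_d$ into Hermite components of degree $d$. Then $f_0=\Phi_P(x_i)$ and $\sum_{d\ge1}\mathbb E\|f_d(g)\|^2\le\sigma^2$. We use the following standard identities [15]:

$$\phi_i(\bar\xi)=\sum_d\rho^df_d(g),\qquad(\Delta-g\cdot\nabla)f_d=-df_d,\qquad\mathbb E\|\nabla f_d\|_F^2=d\,\mathbb E\|f_d\|^2.$$

They give

$$\nabla\phi_i(\bar\xi)=\sum_{d\ge1}\rho^{d-1}\nabla f_d(g),\qquad\mathcal L_i(\theta)=\sum_{d\ge0}(1-d)\rho^df_d(g).$$

Nelson's hypercontractive inequality [15, Chapter 5] implies

$$\Big(\mathbb E\Big\|\sum_dh_d\Big\|^H\Big)^{2/H}\le\sum_dH^d\,\mathbb E\|h_d\|^2$$

for Hermite components $h_d$ of degree $d$. It applies to vector-valued functions because the Ornstein–Uhlenbeck operator is an averaging operator.

In the general case $H\rho^2\le1/4$, and in the affine case $f_d=0$ for $d\ge2$. In both cases the $L^H$ norms of the three left-hand sides below are at most $\sigma$, $\sigma\sqrt{H/k}$ and $\sigma H/k$, respectively. Markov's inequality and a union bound show that, with probability at least $1-3e^{-5}-0.01$, we have $\|g\|\le10\sqrt s$ and, for every $i$,

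$$\|\nabla\phi_i(\bar\xi)\|_F\le e\sigma,\tag{14}$$

$$\|\mathcal L_i(\theta)-\phi_i(\bar\xi)\|\le e\sigma\sqrt{H/k},\tag{15}$$

$$\|\mathcal L_i(\theta)-\Phi_P(x_i)\|\le e\sigma H/k.\tag{16}$$

In the affine case the left-hand side of (16) is zero.

Consider the closed convex set of points that satisfy (15), in place of $\theta$, for every $i$. Let $\theta_0$ be the projection of $\bar\xi$ onto this set. If the set is empty or (14) fails, return an arbitrary point. From now on, condition on a pilot batch in the event above. Define

$$G_i=\frac{\nabla\phi_i(\bar\xi)}{e\sigma},\qquad\mu=\sqrt{k'}(\theta-\theta_0),\qquad\mathcal C=\{v:\max_i\|G_iv\|\le1,\ \|v\|\le10\sqrt s\}.$$

Both $\theta$ and $\theta_0$ satisfy (15), so $\|G_i\mu\|\le2\sqrt H\le2^T$. Also $\|\theta-\theta_0\|\le\|\theta-\bar\xi\|$, so $\|\mu\|\le10\sqrt s$. Hence $\mu\in2^T\mathcal C$.

*Step 2: selection.* For $w\in\mathbb R^s$, define the continuous map

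$$\Psi_w(x)=\sum_i\chi_i(x)\,\mathcal L_i\big(\theta_0+w/\sqrt{k'}\big).$$

By (16) and the Lipschitz continuity of $\Phi_P$,

$$\|\Psi_w(x)-\Phi_P(x)\|\le\frac\epsilon8+\frac{e\sigma H}k+\frac{e\sigma}{\sqrt{k'}}\sum_i\chi_i(x)\|G_i(w-\mu)\|.\tag{17}$$

The middle term is absent in the affine case.

Fix a locally finite continuous partition of unity $\{\omega_a\}$ on $\mathbb R^s$, with $\omega_a$ supported within distance one of a point $w^a$. Let $x^a$ solve the variational inequality for $\Psi_{w^a}$, and put

$$\gamma_i(w)=\sum_a\omega_a(w)\chi_i(x^a).$$

Subtract $\theta_0$ from each of the remaining $T+1$ batch means and multiply by $\sqrt{k'}$. This gives independent $N(\mu,I_s)$ vectors. Obtain $W$ from Proposition 3, and return $x^a$ with probability $\omega_a(W)$. The sets of solutions and of invariant measures used here are nonempty and compact, with closed graphs in their finite-dimensional data. The choices can therefore be made Borel functions of the pilot batch.

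By convexity and Proposition 3,

$$\mathbb E\Big(\sum_i\chi_i(x^a)\|G_i(W-\mu)\|\Big)^2\le41(T+1).$$

Since $\|G_i(w^a-W)\|\le1$, estimates (3) and (17) show that, with conditional probability at least $15/16$,

$$r_P(x^a)\le\frac\epsilon8+\frac{e\sigma H}k+\frac{e\sigma}{\sqrt{k'}}\Big(1+4\sqrt{41(T+1)}\Big).$$

Again the middle term is absent in the affine case. For large $C_1$ the right-hand side is at most $\epsilon/2$. The total failure probability is at most $3e^{-5}+0.01+1/16<1/10$.

*Step 3: confidence.* Repeat the construction independently $\lceil\log(2/\beta)\rceil$ times. With probability at least $1-\beta/2$, some candidate has residual at most $\epsilon/2$.

For a given candidate, replace $\Phi_P$ in (2) by an average over $\lceil128\sigma^2/\epsilon^2\rceil$ fresh observations. By Chebyshev's inequality, this estimates its residual within $\epsilon/4$ with probability at least $7/8$. Take the median over $O(\log(2/\beta))$ independent groups, shared by all candidates. By Hoeffding's inequality and a union bound, all medians are within $\epsilon/4$ with probability at least $1-\beta/2$. The candidate with the smallest median then has residual at most $\epsilon$. The number of observations used is bounded by the right-hand side of (13). □

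## 4 Examples and lower bounds

The first example shows that Theorem 1 is optimal up to absolute constants.

*Example 1* Let $n=m=s=1$, $X=[0,1]$, $y^*\equiv1$ and $F(x,\xi)=\Lambda(x-\xi)$. Then $r_P(x)=\Lambda|x-\mathbb E\xi|$. For $\epsilon\le\Lambda/4$, consider the Bernoulli distributions with means $\frac12\pm\epsilon/\Lambda$. No point has residual below $\epsilon$ for both, and their relative entropy is at most $16\epsilon^2/\Lambda^2$. By the Bretagnolle–Huber inequality, every estimator satisfies

$$\mathbb P\{r_P(\hat x)\ge\epsilon\}\ge\tfrac14\exp(-16K\epsilon^2/\Lambda^2)$$

for one of them. The same example with Gaussian data shows that order $\sigma^2/\epsilon^2$ is necessary in Theorem 2.

In the next two examples the SAA solution is almost surely unique, so its failure cannot be repaired by choosing among solutions. We write $\bar\xi$ for the sample mean and $\mathbf 1$ for a vector of ones.

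*Example 2* Let $x=(v,t)\in[0,1]^s\times[0,1]$. The second stage consists of

$$0\le y_0\perp y_0-1\ge0,\qquad0\le y\perp\big(\tfrac13I_s+\mathbf 1\mathbf 1^\top\big)y-v\ge0,$$

and the first stage operator is

$$F(x,\xi)=\big((v-y_0\xi)/s,\ t-\langle\xi,y\rangle\big).$$

Put $S=\sum_{j\ge1}y_j$. If $y_j>0$, then $v_j=S+y_j/3$, so $S\le1$. Assumption 1 therefore holds with $c_j=1/s+y_j$ and $\Lambda=2$.

Let the components be fair Bernoulli variables and let $K\le\log_2s$. The SAA solution is $v=\bar\xi$, $t=\langle\bar\xi,y\rangle$. With probability at least $1-1/e$, some $\bar\xi_j$ equals one. Then $1\le S+y_j/3\le4S/3$, so $S\ge3/4$. Moreover, $t\ge S^2>0$. It follows that

$$r_P(v,t)\ge t-S/2\ge3/16.$$

Thus no fixed sample size makes SAA accurate on this family, whereas Theorem 1 applies uniformly in $s$.

*Example 3* Let $x=(v,t)\in[-1,1]^s\times[-1,1]$, so that $n=s+1$. Take $M=I_{s+1}$, and choose the second stage right-hand side so that $y_0=1$ and $y=v+\mathbf 1$. Let

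$$F(x,\xi)=\big(-y_0\xi/\sqrt s,\ t-\langle\xi,y-y_0\mathbf 1\rangle/\sqrt s\big).$$

This operator is affine in $\xi$. For $\theta\in[-1,1]^s$, Assumption 2 holds with $\sigma^2=2$ and $L=2$.

At $\theta=0$ we have $r_P(v,t)=|t|$. The SAA solution is $v_j=\operatorname{sign}\bar\xi_j$ and $t=\min\{1,\|\bar\xi\|_1/\sqrt s\}$. The variable $\|\bar\xi\|_1/\sqrt s$ has mean $\sqrt{2s/(\pi K)}$ and variance $(1-2/\pi)/K$. By Chebyshev's inequality,

$$r_P(v,t)\ge\min\big\{1,\tfrac12\sqrt{s/K}\big\}$$

with probability at least $1-5/s$. For large $n$ and $\epsilon<1$, SAA therefore needs order $n/\epsilon^2$ observations. At fixed confidence, Theorem 2 needs $O(\epsilon^{-2}\log^2H)$ observations, with $H=O(n\log(n/\epsilon))$.

## 5 Concluding remarks

Under Assumption 1, solving a nonmonotone problem (1) takes no more observations, up to an absolute constant, than estimating one mean. Under Assumption 2, the metric entropy enters the term of order $\epsilon^{-2}$ only through its squared logarithm. In both cases the only property of variational inequalities used to find the solution is that every surrogate problem has one.

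The results concern the number of observations. The invariant measures live on very large spaces, and we give no efficient way to sample from them. Distances to the solution set still depend on the growth function. Arbitrary dependent distributions and unknown Gaussian covariances are not covered. We also do not know whether the factor $\log^2H$ or the term $\sigma H/\epsilon$ in (13) is necessary.
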